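# COUNTING ADAPTIVE BISECTIONS IN OPTIMIZATION OVER THE EFFICIENT SET

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Muu's convex-concave programming method for optimizing over the efficient set divides a polytope by the perpendicular bisector of two points supplied by a bounding problem. We ask how many sets such a rule can create. Up to factors depending only on the dimension $k$, we determine the largest number of pieces into which a compact convex set can be divided by successive cuts of depth $\delta$ and bounded obliquity. For perpendicular bisectors this is the $\delta$-covering number. For a fixed convex body, arbitrary cuts of depth $\delta$ can produce $\log^{k-1}(1/\delta)$ times as many pieces, and no more. We then prove that on a polytope, with $k\ge2$ independent linear criteria and a concave objective, the method with the Euclidean rule stops after $O((\varepsilon^{-1}\log\varepsilon^{-1})^{k-1})$ iterations. This order is attained, for an objective depending on $\varepsilon$ and suitable tie-breaking, whenever the outcome polytope is $k$-dimensional, is not entirely efficient, and has two adjacent efficient facets.

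*Mathematics Subject Classification.* 90C29, 90C26, 52A39.

*Key words and phrases.* Efficient set, adaptive bisection, branch-and-bound, iteration complexity, intrinsic volumes.

## 1. INTRODUCTION

Let $X\subset R^n$ be a nonempty polytope and $C$ a matrix of rank $k$ with $n$ columns. Denote by $E(C,X)$ the set of those $x\in X$ for which no $y\in X$ satisfies $Cy\ge Cx$, $Cy\ne Cx$. For a concave function $f$ on $R^n$, consider the problem

$$(1.1)\qquad \max\{f(x):x\in E(C,X)\}.$$

In [6] Muu treats a penalized form of (1.1) by branch-and-bound in $R^k$. Bounding over a polytope $S$ produces two points $u^S,w^S\in S$, and the bound is exact when they coincide. His *Euclidean rule*, or Rule 1, divides $S$ by the perpendicular bisector of $[u^S,w^S]$. Adaptive polyhedral bisections of this kind go back to [5, 7].

The convergence proof in [6] is a compactness argument along one nested sequence of sets. It shows that the method is finite for every tolerance $\varepsilon>0$. Made quantitative, it bounds the depth of the tree by a packing number, and hence the size of the tree by an exponential of that number. Counting by volume does not help directly, since a cut may create a piece of arbitrarily small volume. We know of no earlier polynomial bound for this rule.

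Successive cuts have been studied from other points of view. In [1, 2] they are chosen to optimize the inradius, width or diameter of the pieces. In [8] Pach and Tardos choose them so that planar pieces stay round. In [4] it is shown that even longest-edge bisection can produce degenerating tetrahedra. The closest result is due to Rudelson and Vershynin [9, Lemma 3.6]. They bound the number of leaves of a tree of separations *along coordinates* by the number of integer cells in the coordinate projections of the set. In our problem the directions are arbitrary and the shapes are uncontrolled.

In this paper we first count the pieces obtainable from any compact convex set $K\subset R^k$ of diameter $D\ge\delta$ by cuts of depth $\delta$ and obliquity at most $\kappa\le D/\delta$ (Definition 2.1). Up to factors depending only on $k$, the maximum is

$$\sum_{j=1}^k V_j(K)\,\delta^{-j}(1+\log\kappa)^{j-1},$$

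where the $V_j$ are the intrinsic volumes. Rule 1 has $\kappa=1$. So, however the bisection points are chosen at distance at least $2\delta$, it creates no more pieces in order of magnitude than a grid of mesh $\delta$. Next we show that one power of $\delta^{-1}$ is replaced by logarithms when one bisection point always lies on the boundary of $K$. Finally we prove the bound $O((\varepsilon^{-1}\log\varepsilon^{-1})^{k-1})$ for the method of [6] with Rule 1 and $k\ge2$. We show that it is sharp in the worst case over concave objectives and tie-breaking, and that its exponent is already attained for a fixed linear objective.

## 2. BISECTION TREES OF A CONVEX SET

We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on $k$, and $a\asymp b$ if also $b\lesssim a$. By $B(x,\rho)$ we denote a closed Euclidean ball, and $B:=B(0,1)$.

A *bisection tree* on a nonempty compact convex set $K\subset R^k$ is a finite binary tree with root $K$. Each inner node $S$ is divided by a hyperplane $H_S$ into two nonempty closed parts $S^-,S^+$, its children. We put $F_S:=S\cap H_S$. Sums over $S$ run over inner nodes, and sums over $Z$ run over leaves.

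**Definition 2.1.** Let $\delta>0$ and $1\le\kappa\le\infty$. The bisection of $S$ is *of type* $(\delta,\kappa)$ if there are $m\in H_S$ and $a\in R^k$ such that $|a|\le\kappa\delta$ and the points $m\pm a$ lie in $S$ at distance at least $\delta$ from $H_S$. We call $\delta$ the depth and $\kappa$ the obliquity. By $T(K;\delta,\kappa)$ we denote the supremum of the number of leaves over trees on $K$ whose bisections all have this type.

The bisections of type $(\delta,1)$ are exactly those given by Rule 1 with $|u^S-w^S|\ge2\delta$. Type $(\delta,\infty)$ only requires points of $S$ at distance $\delta$ on both sides of $H_S$. The number $T$ is monotone in $K$, because the same hyperplanes can be used in a larger set.

We use the following standard facts on intrinsic volumes [10].

(V1) Each $V_j$, $0\le j\le k$, is nonnegative, monotone, invariant under motions and homogeneous of degree $j$. On convex sets of dimension at most $j$ it is the $j$-dimensional volume. Moreover $V_0=1$ on nonempty sets, $V_j(\emptyset)=0$, and
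$$V_j(S^-)+V_j(S^+)=V_j(S)+V_j(F_S).$$

(V2) By John's theorem, $K$ contains a rectangular box with edges $a_1\ge\dots\ge a_k\ge0$ and lies in a translate of $k^{3/2}$ times this box. Hence $V_j(K)\asymp a_1\cdots a_j$.

(V3) By the principal kinematic formula, every compact convex set $A$ satisfies
$$U_j(A):=\int V_j(A\cap B(x,\rho))\,dx\asymp\sum_{i=j}^k\rho^{k+j-i}V_i(A).$$

Let $\Phi(A)=V_j(A\cap Q)$ for a ball $Q$, or let $\Phi$ be an integral of such functions with a nonnegative weight. By (V1),

$$(2.1)\qquad \sum_Z\Phi(Z)=\Phi(K)+\sum_S\Phi(F_S).$$

In particular, applying this to a subtree, $\Phi(S)$ is at most the sum of $\Phi$ over the leaves below $S$.

Call an inner node $S$ *active in* a ball $Q$ if $S\cap Q$ has points at distance at least $1/2$ from $H_S$ on both sides. The next lemma adapts the familiar device of charging each split to its smaller half.

**Lemma 2.1.** *For every bisection tree, every ball $Q$ of radius $\rho\ge2$ and $0\le j<k$,*
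$$\sum_{S\text{ active in }Q}V_j(F_S\cap Q)\lesssim\log\rho\,\sum_ZV_{j+1}(Z\cap Q).$$

*Proof.* Let $S$ be active. By (V2), $F_S\cap Q$ contains a $j$-simplex of volume $\gtrsim V_j(F_S\cap Q)$. Adding a vertex at distance at least $1/2$ from $H_S$, on either side, gives
$$V_j(F_S\cap Q)\lesssim V_{j+1}(S^\pm\cap Q).$$
Suppose that one child of each active node is marked, and that no path from the root contains more than $b$ marked nodes. By the remark after (2.1),

$$(2.2)\qquad \sum_{S\text{ active in }Q}V_j(F_S\cap Q)\lesssim b\sum_ZV_{j+1}(Z\cap Q).$$

Put $\tau(A):=T(A;1/2,\infty)$ and $\tau(\emptyset):=1$. We first bound $\tau(Q)$. Take a tree on $Q$ with $q\ge2$ leaves and all bisections of type $(1/2,\infty)$. At each inner node mark a child having at most half of the leaves below that node. Then $b\le\log_2q$. By (2.1) and (2.2), the numbers $\sigma_j:=\sum_ZV_j(Z)$ satisfy
$$\sigma_k\lesssim\rho^k,\qquad \sigma_j\lesssim\rho^j+\sigma_{j+1}\log q\quad(j<k).$$
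Hence $q=\sigma_0\lesssim(\rho\log q)^k$, and so $\tau(Q)\lesssim\rho^{2k}$.

Now return to the given tree. At an active node,
$$\tau(S\cap Q)\ge\tau(S^-\cap Q)+\tau(S^+\cap Q).$$
Mark a child with the smaller value. Along a path, $\tau(\,\cdot\cap Q)$ does not increase, and it is at least halved at each marked node. Thus (2.2) holds with $b=\log_2\tau(Q)\lesssim\log\rho$. $\square$

Denote by $\mathcal A_S$ the set of $x$ such that $S$ is active in $B(x,\rho)$.

**Lemma 2.2.** *If the bisection of $S$ is of type $(1,\kappa)$ and $\rho=2\kappa<\infty$, then for $0\le j\le k$*
$$\int_{\mathcal A_S}V_j(F_S\cap B(x,\rho))\,dx\ge2^{-k-j}\,U_j(F_S).$$

*Proof.* Take $m,a$ from Definition 2.1 and write $x':=(x+m)/2$. Let $y\in F_S\cap B(x,\rho)$. Then $y'\in F_S\cap B(x',\kappa)$. The points $y'\pm a/2$ lie in $S\cap B(x',\rho)$, at distance at least $1/2$ from $H_S$. So whenever $F_S\cap B(x,\rho)\neq\emptyset$, we have $x'\in\mathcal A_S$ and
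$$V_j(F_S\cap B(x',\rho))\ge2^{-j}V_j(F_S\cap B(x,\rho)).$$
Integrate, using $dx'=2^{-k}dx$. $\square$

**Proposition 2.1.** *If all bisections of a tree on $K$ are of type $(\delta,\kappa)$ with $\kappa<\infty$, then for $0\le j\le k$*
$$\sum_ZV_j(Z)\lesssim\sum_{i=j}^kV_i(K)\,\delta^{j-i}(1+\log\kappa)^{i-j}.$$

*Proof.* By scaling take $\delta=1$, and let $\rho=2\kappa$. Integrate Lemma 2.1 over the centre of $Q$. By Lemma 2.2 and (2.1),
$$\sum_ZU_j(Z)\lesssim U_j(K)+\log\rho\sum_ZU_{j+1}(Z)\qquad(j<k).$$
Also $\sum_ZU_k(Z)=U_k(K)$. Iterating and applying (V3), we obtain
$$\rho^k\sum_ZV_j(Z)\lesssim\sum_{l=j}^k(\log\rho)^{l-j}U_l(K)\lesssim\rho^k\sum_{i=j}^k(\log\rho)^{i-j}V_i(K).\qquad\square$$

The logarithms cannot be removed, because an oblique cut increases the total length of the pieces.

**Lemma 2.3.** *Let $\ell\ge1$ and $b_2,\dots,b_d\in[0,1]$, with $d\le k$. A rectangular box $P$ with edges $\ell,b_2,\dots,b_d$ satisfies*
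$$T(P;1,\infty)\gtrsim\ell\prod_{i=2}^d(1+b_i\log\ell).$$

*Proof.* Consider first a compact convex set $Y$ in the plane strip $0\le y\le1$, with area $A$ and horizontal extent $e\ge8$. The length of its vertical chords is a concave function, so the middle chord has length $h\ge A/e$. Let $z$ be the midpoint of this chord, and let $p,q$ be leftmost and rightmost points of $Y$. Cut $Y$ along the line through $z$ of slope $8/e$. The points $p,q$ lie on opposite sides of it, at distance at least $3/\sqrt2$. So the cut is of type $(1,\infty)$.

The lines $zp$ and $zq$ have slopes at most $2/e$ in absolute value. At horizontal distance $t\le e/4$ from $z$, the convex hull of $p,q$ and the middle chord extends at least $h/4$ above and below the segments $[z,p]$, $[z,q]$. The cutting line deviates from these segments by at most $10t/e$, so it stays in $Y$ for $t\le he/40$. The horizontal extents of the two parts therefore satisfy
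$$e^\pm\ge e/2,\qquad e^-+e^+\ge e+A/20.$$

We prove the lemma by induction on $d$. It is clear if $d=1$ or $\ell<64$. Otherwise apply the above cut to the rectangle $\ell\times b_2$ and all its descendants for $g=\lfloor\frac12\log_2\ell\rfloor$ generations. The areas in each generation add up to $b_2\ell$. So the leaves contain segments of lengths $\ell_\nu\ge\sqrt\ell$ with
$$\sum_\nu\ell_\nu\ge\ell+gb_2\ell/20\gtrsim\ell(1+b_2\log\ell).$$
Extend the cuts orthogonally to $P$. The $\nu$th leaf contains a rectangular box with edges $\ell_\nu,b_3,\dots,b_d$. Apply the induction hypothesis to these boxes and add. $\square$

**Bisection Theorem.** *Let $K\subset R^k$ be a compact convex set of diameter $D$, and let $0<\delta\le D$ and $1\le\kappa\le D/\delta$. Then*
$$T(K;\delta,\kappa)\asymp\sum_{j=1}^kV_j(K)\,\delta^{-j}(1+\log\kappa)^{j-1}.$$

*Proof.* Take $\delta=1$ and put $\lambda:=1+\log\kappa$. Every leaf contains a unit segment, so Proposition 2.1 with $j=1$ gives the upper bound.

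For the lower bound, take the box in (V2). It has $a_1\ge D/k^2$, and it suffices to produce
$$\gtrsim a_1\prod_{i\ge2}\max\{1,a_i\lambda\}$$
leaves. Cuts parallel to its faces give $\gtrsim\prod_i\max\{1,a_i\}$ leaves by bisections of type $(1,1)$. This settles the case $\kappa<2k^2$.

Otherwise let $\ell:=\kappa/(2k^2)$ and $b_i:=\min\{1,a_i\}$. Cuts parallel to the faces give $\gtrsim(a_1/\ell)\prod_{i\ge2}\max\{1,a_i\}$ leaves, each containing a box with edges $\ell,b_2,\dots,b_k$. Such a box has diameter at most $\kappa$, so its bisections of type $(1,\infty)$ are of type $(1,\kappa)$. Now apply Lemma 2.3, noting that $1+\log\ell\asymp\lambda$ and
$$\max\{1,a_i\}\max\{1,b_i\lambda\}=\max\{1,a_i\lambda\}.\qquad\square$$

Comparing with the box in (V2), and noting that the restriction on $\kappa$ is void at $\kappa=D/\delta$, we obtain the two extreme cases.

**Corollary.** *Up to factors depending only on $k$, $T(K;\delta,1)$ is the least number of balls of radius $\delta$ covering $K$. If $K$ has nonempty interior, then $T(K;\delta,\infty)$ has exact order $\delta^{-k}\log^{k-1}(1/\delta)$ as $\delta\to0$.*

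## 3. BISECTION POINTS ON THE BOUNDARY

In this section $k\ge2$, and $K$ has inradius $R\ge0$. We consider a tree on $K$ built by Rule 1 with
$$w^S\in\partial K,\qquad |u^S-w^S|\ge2$$
at every inner node. We take $\rho=2$ in $U_j$ and $\mathcal A_S$, and write $Q_x:=B(x,2)$.

Let $K':=K+3B$, and let $\varphi(x)$ be the distance from $x\in K'$ to $\partial K'$. The function $\varphi$ is concave and $1$-Lipschitz. It equals $3$ on $\partial K$, is at least $1$ on $K+2B$, and has maximum $R+3$. Put
$$\lambda:=\log(R+3),\qquad \Sigma:=\sum_{j=0}^{k-1}V_j(K).$$
For nonempty compact convex $A\subset K$ and inner nodes $S$, define $\varphi_A:=\max_{A+2B}\varphi$ and
$$W_j(A):=\int\frac{V_j(A\cap Q_x)}{\varphi(x)}\,dx,\qquad I_j(S):=\int_{\mathcal A_S}\frac{V_j(F_S\cap Q_x)}{\varphi(x)}\,dx .$$
By Lemma 2.2,

$$(3.1)\qquad U_j(F_S)/\varphi_{F_S}\lesssim I_j(S).$$

**Lemma 3.1.** *For $0\le j\le k$,*
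$$W_j(A)\lesssim\lambda\,\frac{U_j(A)}{\varphi_A},\qquad \int\frac{V_j(A\cap Q_x)}{\varphi(x)^2}\,dx\lesssim\frac{U_j(A)}{\varphi_A}.$$

*Proof.* Let $\mu$ be the measure with density $V_j(A\cap Q_x)$. Choose $z\in A+2B$ with $\varphi(z)=\varphi_A$, and $z_0\in A\cap Q_z$. For $0<\eta<1$ and $x\in A+2B$, the point $x'=(1-\eta)x+\eta z$ satisfies
$$\varphi(x')\ge\eta\varphi_A,\qquad A\cap Q_{x'}\supset(1-\eta)(A\cap Q_x)+\eta z_0 .$$
Hence $\mu\{\varphi\ge\eta\varphi_A\}\ge(1-\eta)^{k+j}U_j(A)$. It follows that
$$\mu\{\varphi<y\}\le\min\{1,2ky/\varphi_A\}\,U_j(A)\qquad(y>0).$$
Insert this in $\int\varphi^{-p}d\mu=\int_1^\infty py^{-p-1}\mu\{\varphi<y\}\,dy$ for $p=1,2$. $\square$

By (V2), $V_k(K)\lesssim RV_{k-1}(K)$. So Lemma 3.1 gives $W_j(K)\lesssim\lambda\Sigma$. Together with (3.1), it also gives $W_j(F_S)\lesssim\lambda I_j(S)$. Integrating Lemma 2.1 with the weight $1/\varphi$, we get $\sum_SI_j(S)\lesssim\sum_ZW_{j+1}(Z)$ for $j<k$, while $I_k=0$. By (2.1) and descending induction on $j$,

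$$(3.2)\qquad \sum_ZW_j(Z)\lesssim\lambda^{k-j+1}\Sigma,\qquad \sum_SI_j(S)\lesssim\lambda^{k-j}\Sigma .$$

Counting leaves by $W_1$ would cost one logarithm too many. To save it we use the local norms familiar from Hilbert geometry.

For $x\in K+B$, let $\|\cdot\|_x$ be the norm with unit ball $(K'-x)\cap(x-K')$. For a unit vector $v$, the number $1/\|v\|_x$ is the distance from $x$ to the nearer end of the chord of $K'$ through $x$ in direction $v$. In particular $\|v\|_x\le1/\varphi(x)$.

Let $\omega_x(A)$ be the mean of $\max_A\langle\xi,\cdot\rangle-\min_A\langle\xi,\cdot\rangle$, with $\xi$ uniformly distributed in the dual unit ball. Put $\omega_x(\emptyset):=0$. The function $\omega_x$ is monotone and satisfies the identity in (V1). It is at most the diameter of $A$ in $\|\cdot\|_x$, and by John's theorem it is $\gtrsim$ that diameter. Define $\Psi:=\Psi'+\Psi''$, where
$$\Psi'(A):=\int\omega_x(A\cap B(x,1))\,dx,\qquad\Psi''(A):=\int\frac{V_1(A\cap Q_x)}{\varphi(x)^2}\,dx .$$
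Then $\Psi$ satisfies (2.1), and $\Psi\lesssim W_1$.

**Lemma 3.2.** *For every inner node $S$,*

(i) $\Psi(S^\pm)\gtrsim1$,

(ii) $\Psi(F_S)\lesssim I_1(S)+\lambda I_2(S)$.

*Proof.* Write $w=w^S=m-t\nu$ and $u=u^S=m+t\nu$, with $|\nu|=1$ and $t\ge1$.

(i) Each child contains one half $J$ of the segment $[w,u]$. The set $J+\frac12B$ has volume $\gtrsim t$. For $x$ in this set, $J\cap B(x,1)$ has length at least $1/2$.

If $w-t\nu\in K'$, concavity gives $\varphi\le3\varphi(w)=9$ on $[w,u]$. Hence $\Psi''(J)\gtrsim t\ge1$.

Otherwise $\|\nu\|_y\ge1/(3t)$ for all $y\in[w,u]$. If $|x-y|\le1/2$, then $2y-x\in K'$. So $x\pm v\in K'$ implies $y\pm v/2\in K'$, which means $\|\nu\|_y\le2\|\nu\|_x$. Hence $\Psi'(J)\gtrsim t\cdot t^{-1}=1$.

(ii) Put $F:=F_S$. By Lemma 3.1 and (3.1), $\Psi''(F)\lesssim I_1(S)$. The part of the integral $\Psi'(F)$ taken over $\mathcal A_S$ is also $\lesssim I_1(S)$. It remains to treat
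$$Y:=(F+B)\setminus\mathcal A_S .$$

Let $G:=m+(1-\frac1{2t})(F-m)$. By convexity, $y\pm\nu/2\in S$ for every $y\in G$. Therefore

$$(3.3)\qquad G+\tfrac32B\subset\mathcal A_S .$$

Let $m+\Delta v$, with $|v|=1$, be a point of $F$ farthest from $m$. If $\Delta\le t$, then $F\subset G+\frac12B$ and $Y$ is empty. So suppose $\Delta>t$.

Let $b$ be the largest distance from a point of $F$ to the line through $m$ in direction $v$. Then $V_2(F)\ge b\Delta/2$, and (V3) gives $U_0(F)+U_1(F)\lesssim\Delta+U_2(F)$. By Lemma 3.1 and (3.1),

$$(3.4)\qquad \min\{b,1\}\,\bigl(W_0(F)+W_1(F)\bigr)\lesssim\lambda\,U_2(F)/\varphi_F\lesssim\lambda I_2(S).$$

Since $\Psi'\lesssim W_1$, this finishes the proof if $b>1/4$.

Let $b\le1/4$. Then
$$\omega_x(F\cap B(x,1))\le2\|v\|_x+2b/\varphi(x),$$
and (3.4) controls the integral of the second term. A point of $F$ having the same $v$-coordinate as a point of $G$ is within $1/2$ of $G$. The remaining points of $F$ have $v$-coordinates in two intervals of length at most $\Delta/(2t)$. By (3.3), $Y$ is covered by two cylinders with direction $v$, radius $2$ and length $2+\Delta/(2t)$.

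A line parallel to $v$ meets the part of $F+B$ in such a cylinder in a segment. At a point $x$ at distance $\sigma$ from the nearer end of this segment, $\|v\|_x\le1/(2+\sigma)$. Consequently
$$\int_Y\|v\|_x\,dx\lesssim\log(2+\Delta/t).$$

On the other hand, $G$ contains $m+\sigma v$ for $0\le\sigma\le\Delta/2$. Every $x$ within $1/2$ of this point belongs to $\mathcal A_S$ and satisfies $V_1(F\cap Q_x)\ge1/2$ and $\varphi(x)\le4+t+\sigma$. Since $\Delta>t\ge1$,
$$I_1(S)\gtrsim\int_0^{\Delta/2}\frac{d\sigma}{t+\sigma}\gtrsim\log(2+\Delta/t).\qquad\square$$

**Boundary Theorem.** *Let $k\ge2$, and let $K\subset R^k$ be a compact convex set of inradius $R$. A tree on $K$ built by Rule 1, with $w^S\in\partial K$ and $|u^S-w^S|\ge2\delta$ at every inner node, has*
$$\lesssim\log^{k-1}(3+R/\delta)\sum_{j=0}^{k-1}V_j(K)\,\delta^{-j}$$
*leaves.*

*Proof.* Take $\delta=1$. We may assume that the tree has an inner node. By Lemma 3.2, (2.1) and (3.2), the number of leaves is
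$$\lesssim\Psi(K)+\sum_S\Psi(F_S)\lesssim W_1(K)+\sum_SI_1(S)+\lambda\sum_SI_2(S)\lesssim\lambda^{k-1}\Sigma .\qquad\square$$

## 4. THE NUMBER OF ITERATIONS OF BRANCH-AND-BOUND

We recall the setting of [6], with $k\ge2$. Let $e$ be the vector of ones, and put
$$G(X):=\{x:Cy\ge Cx\text{ for some }y\in X\},$$
$$r(x):=\max\{e^TC(y-x):Cy\ge Cx,\ y\in X\}.$$
Write $x=(u,v)$, where $u=P(x)\in R^k$ is the component in the row space of $C$. Thus $P(X)$ is linearly isomorphic to the outcome polytope $CX$.

By [6, Lemmas 2.1 and 3.2], $r(x)=s(u)$ for a concave piecewise linear function $s$ on $P(G(X))$. By the definition of $r$, the function $s$ is nonnegative and vanishes exactly on $P(E(C,X))$. A polytope $S_0$ is *valid* if $P(X)\subset S_0\subset P(G(X))$.

Given $N>0$ and $\varepsilon>0$, the method of [6] for maximizing $f-Nr$ over $X$ runs as follows. Whether the penalty is exact plays no role in the count.

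ALGORITHM (Muu [6], with Rule 1). Start with a list consisting of a valid polytope $S_0$.

*Step 1* (bounding). For each new set $S$, find a minimizer $w^S$ of $s$ on $S$. Discard $S$ if $s(w^S)>0$. Otherwise find a maximizer $(u^S,v^S)$ of $f$ on $\{(u,v)\in X:u\in S\}$, and put $\alpha(S):=f(u^S,v^S)-Ns(w^S)$.

*Step 2* (updating). Let $\beta$ be the best value of $f-Nr$ at the points of $X$ found so far, including all the points $(u^S,v^S)$. Discard every $S$ with $\alpha(S)-\beta\le\varepsilon(|\beta|+1)$. Stop if the list is empty.

*Step 3* (branching). Replace a set with largest $\alpha(S)$ by its two parts under Rule 1, and go to Step 1.

An iteration is one execution of Step 3. The lower bound rests on the following construction.

Denote the coordinates of $R^k$ by $z_1,\dots,z_{k-1},y$, with unit vectors $e_1,\dots,e_{k-1},e_y$. For a real number $\gamma$, put
$$h:=z_1+\dots+z_{k-1}+\gamma y,\qquad\Omega:=\{y\ge0,\ h\ge0\},\qquad\Gamma:=4(k+|\gamma|).$$
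Let $\Omega_M$ be the part of $\Omega$ on which $|z_1|\le\Gamma M$ and all other coordinates lie in $[0,M]$. A pair $u,w\in\Omega_M$ is *admissible* if $w\in\partial\Omega$, $y(u)\ge1$ and $h(u)\ge1$.

**Lemma 4.1.** *For all sufficiently large $M$, every compact convex set containing $\Omega_M$ has a tree, built by Rule 1 with admissible pairs, with at least $c(M\log M)^{k-1}$ leaves. Here $c>0$ depends only on $k$ and $\gamma$.*

*Proof.* In this proof implied constants may also depend on $\gamma$. Put $\eta:=2/\Gamma$. An *$i$-plate of height $\ell$* is a set
$$\Pi=\Bigl\{p+\tau d+\xi_1e_1+\sum_{l=i+1}^{k-1}\xi_le_l:\ 0\le\tau\le\ell,\ \ \xi_1\text{ real},\ \ 0\le\xi_l\le M\Bigr\}.$$
Here $y(p)=z_1(p)=0$, and $d$ is a unit vector in the span of $e_y,e_2,\dots,e_i$ with $y(d)\ge(1+\eta^2)^{-i/2}\ge1/2$. A node *holds* $\Pi$ if it contains $\Pi\cap\Omega_M$.

The root holds the $1$-plate with $p=0$, $d=e_y$, $\ell=M$. All later plates will lie in this one and will have heights between $M^{2^{-k}}$ and $M$.

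Suppose a node holds an $i$-plate of height $\ell$, with $i\le k-2$. We divide it into $\gtrsim M\log\ell$ nodes, each holding an $(i+1)$-plate of height at least $\sqrt\ell$. Work in the rectangle
$$\{p+\xi e_{i+1}+\tau d:\ 0\le\xi\le M,\ 0\le\tau\le\ell\},$$
extending all cuts orthogonally to hyperplanes. Place in it $\gtrsim M/\ell$ isosceles triangles of height $\ell$, side by side, with bases of length $2\eta\ell$ on $\tau=0$. To avoid separating these triangles beforehand, treat them from left to right, and keep only the part to the right of all cuts already made when passing to the next one. If every second triangle is omitted, this part contains all the remaining triangles, since the cuts below have $|d\xi/d\tau|\le\eta$.

Consider a triangle of height $\ell'$ and base $2\eta\ell'$, with base midpoint $o$. Cut along the lines through $o$ with directions $d+\sigma e_{i+1}$. Here $\sigma$ runs from $-\eta$ to $\eta$ in equal steps of size between $20/\ell'$ and $40/\ell'$. Each of the $\gtrsim\ell'$ parts between consecutive lines contains a segment of length $\ell'/2$ starting at $o$ along one of the lines. It therefore holds an $(i+1)$-plate of height $\ell'/2$. The two outer parts contain copies of the triangle at half size.

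Repeat the operation in these copies as long as $\ell'\ge2\sqrt\ell$. Every generation gives $\gtrsim\ell$ plates for each original triangle, and there are $\gtrsim\log\ell$ generations. This yields $\gtrsim M\log\ell$ plates.

We check that these cuts come from admissible pairs. On the line with parameter $\sigma$, take the point $m$ at level $\tau=\ell'/4$. Put
$$\nu:=(e_{i+1}-\sigma d)/\sqrt{1+\sigma^2},\qquad u:=m+2\nu,\qquad w:=m-2\nu .$$
For large $M$, both points lie in the triangle and have $y\ge1$, and no other line through $o$ separates them from $m$. Since $|\sigma h(d)|\le1/2$, we have $h(u)-h(w)=4h(\nu)>1$. Translate both points along $e_1$ until $h(w)=0$. This does not change their bisector or their position relative to earlier cuts, all of which are parallel to $e_1$. The pair is now admissible and lies in the node being cut.

After $k-2$ such stages we have $\gtrsim(M\log M)^{k-2}$ nodes holding $(k-1)$-plates. Each contains a rectangle
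$$\{p+\xi e_1+\tau d:\ \Gamma M/4\le\xi\le\Gamma M,\ 0\le\tau\le\ell\},$$
on which $h\ge1$. Its side $\tau=0$ lies in $\partial\Omega$, and $y\ge1$ for $\tau\ge2$. In the coordinates $(\xi,\tau)$, the pair $w=(a-2,0)$, $u=(a,2)$ is admissible and has bisector $\xi+\tau=a$.

Let $a$ run through $[\Gamma M/2,\Gamma M]$ in steps of $4$. We obtain $\gtrsim M$ nodes, each containing a segment from a point $w$ at level $0$ up to level $\ell$. Bisect each of these nodes repeatedly with this $w$, taking $u$ on the segment at the levels $\ell,\ell/2,\ell/4,\dots$ that are at least $2$. This gives a last factor $\gtrsim\log M$. $\square$

**Complexity Theorem.** (i) *Let $S_0$ be a valid polytope of inradius $R$, let $L>0$ be a Lipschitz constant of $s$ on $S_0$, and put $\delta:=\varepsilon/(2NL)$. For every concave $f$ and every choice of optimal solutions in Step 1, the number of iterations is*
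$$\lesssim\log^{k-1}(3+R/\delta)\sum_{j=0}^{k-1}V_j(S_0)\,\delta^{-j}.$$
*For fixed $X,C,S_0,N$ this is $O((\varepsilon^{-1}\log\varepsilon^{-1})^{k-1})$ as $\varepsilon\to0$.*

(ii) *Suppose that $E(C,X)\ne X$, and that $P(X)$ is $k$-dimensional and has two facets contained in $P(E(C,X))$ which meet in a face of dimension $k-2$. Fix $N>0$. There is $c>0$ such that, for every valid $S_0$ and all small $\varepsilon$, some concave piecewise linear $f$ and some choice of optimal solutions in Step 1 force at least $c(\varepsilon^{-1}\log\varepsilon^{-1})^{k-1}$ iterations.*

*Proof.* (i) A set $S$ that is bisected satisfies $s(w^S)=0$ and
$$\varepsilon<\alpha(S)-\beta\le N\bigl(s(u^S)-s(w^S)\bigr)\le NL\,|u^S-w^S| .$$
Thus $|u^S-w^S|>2\delta$ and $s(u^S)>0$. A nonnegative concave function on $S_0$ that is positive somewhere is positive throughout the interior, so $w^S\in\partial S_0$. Apply the Boundary Theorem to any finite initial part of the run.

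(ii) Place the origin in the relative interior of the common face. Choose orthonormal coordinates in which $P(X)$ coincides near the origin with a wedge $\Omega$ as above. Then $s=0$ on $\partial\Omega$ near the origin. Since $s$ is concave, nonnegative and not identically zero on $P(X)$, it is bounded below there by a positive multiple of the distance to the boundary. So $s\ge c_0\min\{y,h\}$ near the origin, for some $c_0>0$.

Take $4\varepsilon/(c_0N)$ as the unit of length. Then this neighbourhood contains $\Omega_M$ with $M$ of order $1/\varepsilon$, and $Ns(u)\ge4\varepsilon$ for every admissible pair.

Extend $r$ to $R^n$ as a minimum of finitely many affine functions, and let
$$f:=\min\{Nr/2,\ 2\varepsilon\}.$$
If $S$ contains an admissible pair $u,w$, we may choose $u^S=u$ and $w^S=w$ in Step 1, and then $\alpha(S)=2\varepsilon$. Since $f-Nr\le0$ on $X$, we always have $\beta\le0$. For $\varepsilon\le1$ this gives
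$$\alpha(S)-\beta=2\varepsilon+|\beta|>\varepsilon(|\beta|+1).$$
Thus $S$ is never discarded and must be bisected before termination. The run therefore contains the tree of Lemma 4.1. $\square$

The hypothesis of (ii) holds, for example, for $X=[0,1]^k$ and $C=I-\frac1{2k}ee^T$. Indeed $C^{-1}$ has positive entries, so all the facets $x_i=1$ are efficient.

The objective in (ii) depends on $\varepsilon$, and the points $w^S$ need not be vertices. The exponent $k-1$ does not depend on either freedom.

**Proposition 4.1.** *Let $S_0=X=\{x\in R^k:x\ge0,\ e^Tx\le1\}$, $C=I$, $f(x)=1-e^Tx$ and $N\ge1$. Among the vertices of $S$ minimizing $s$, choose $w^S$ farthest from $u^S$. Then for small $\varepsilon$ the algorithm makes $\gtrsim\varepsilon^{-(k-1)}$ iterations.*

*Proof.* Here $s=f$ on $X$, and the efficient set $E$ is a facet. Write points as $(z,y)$, where $z$ lies in the hyperplane of $E$ and $y$ is the height above it. Then $s=\sqrt k\,y$. Call $S\cap E$ the *base* of $S$. Let $d_S(z)$ be the distance from $z$ to the complement of the base within that hyperplane. We claim that every node satisfies

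$$(4.1)\qquad (z,y)\in S\quad\text{whenever } z\in S\cap E\text{ and }0\le y\le d_S(z)/3 .$$

This holds for $X$, whose dihedral angles along $E$ are at least $\pi/4$. Let $u^S=(z_u,q)$, $w^S=(z_w,0)$ and $g:=|z_u-z_w|$. By the choice of $w^S$, the base lies within distance $g$ of $z_u$. The bisector is $qy=\psi(z)$, where
$$\psi(z):=\tfrac12\bigl(q^2+|z-z_u|^2-|z-z_w|^2\bigr)$$
is affine with gradient of norm $g$.

The child $\{qy\ge\psi\}$ clearly inherits (4.1). For the other child $S'$, we need $q\,d_{S'}\le3\psi$ on its base. If $g\ge q/3$, this follows from $\psi\ge g\,d_{S'}$. If $g<q/3$, it follows from $d_{S'}\le g$ and $\psi\ge(q^2-4g^2)/2$. This proves (4.1).

Since $\beta\le0$, a leaf $Z$ with nonempty base has $\max_Zs=\alpha(Z)\le\varepsilon$ when $\varepsilon\le1$. By (4.1), its base has inradius at most $3\varepsilon$. Hence, by (V2),

$$(4.2)\qquad V_{k-1}(Z\cap E)\lesssim\varepsilon\,V_{k-2}(Z\cap E).$$

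Fix $0<t<1$, and truncate the tree at nodes whose base is empty or has diameter at most $t$. At the remaining inner nodes, $|u^S-w^S|\ge t/2$. On $X_t:=X\cap\{y\le t\}$, perform only those remaining bisections for which both children have nonempty base.

For such a bisection, $H_S$ meets the base. Contracting $u^S,w^S$ towards a point of this intersection, until they are $t/2$ apart, puts them in $S\cap X_t$. So the resulting tree on $X_t$ has bisections of type $(t/4,1)$. Distinct leaves of the truncated tree with nonempty base have their bases in distinct leaves of this tree. Since $V_k(X_t)\lesssim t$, Proposition 2.1 shows that the values of $V_{k-2}$ on these bases add up to $\lesssim1/t$.

The bases of diameter greater than $t$ belong to leaves of the full tree. By (4.2) they cover $(k-1)$-volume $\lesssim\varepsilon/t$. If $t$ is a sufficiently large multiple of $\varepsilon$, this is less than half of $E$. The rest of $E$ is covered by bases of diameter at most $t$, so there are $\gtrsim t^{-(k-1)}$ of them. $\square$

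*Remark.* The subgradient rule (Rule 2) of [6] cuts through $w^S$, with normal a supergradient $l$ of $s$ at $w^S$. Since $\langle l,u-w^S\rangle\ge s(u)-s(w^S)\ge0$ on $S$, one child is all of $S$. As printed, this rule therefore makes no progress. If the hyperplane is moved to the midpoint of $[u^S,w^S]$ and $|l|\le L$, the bisection is of type $(\varepsilon/(2NL),\infty)$. The Bisection Theorem then gives $O(\varepsilon^{-k}\log^{k-1}\varepsilon^{-1})$ iterations. We do not claim that this bound is sharp for that particular rule.

## REFERENCES

1. A. Bezdek and K. Bezdek, *A solution of Conway's fried potato problem*, Bull. London Math. Soc. **27** (1995), 492–496.
2. A. Cañete, I. Fernández and A. Márquez, *Optimal divisions of a convex body*, arXiv:2311.13882.
3. F. John, *Extremum problems with inequalities as subsidiary conditions*, In: Studies and Essays Presented to R. Courant, Interscience, New York, 1948, 187–204.
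4. S. Korotov, *The longest-edge bisection algorithm may produce degenerating tetrahedra*, arXiv:2608.23139.
5. Le D. Muu, *An algorithm for solving convex programs with an additional convex-concave constraint*, Math. Prog. **61** (1993), 75–87.
6. Le D. Muu, *A convex-concave programming method for optimizing over the efficient set*, Acta Math. Vietnam. **25** (2000), 67–85.
7. Le D. Muu and W. Oettli, *A method for minimizing a convex-concave function over a convex set*, J. Optim. Theory Appl. **70** (1991), 377–384.
8. J. Pach and G. Tardos, *Cutting a convex body into fat parts and approximating Euclidean distance by graph distances*, arXiv:2609.20702.
9. M. Rudelson and R. Vershynin, *Combinatorics of random processes and sections of convex bodies*, Ann. of Math. **164** (2006), 603–648.
10. R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.
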